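\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\hypersetup{hidelinks}
\usepackage{bm}
\usepackage{booktabs}
\usepackage[font=small]{caption}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\mat}[1]{\bm{#1}}
\providecommand{\0}{\boldsymbol{0}}
\newcommand{\cc}{\boldsymbol{c}}
\newcommand{\grad}{\boldsymbol{g}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\mm}{\boldsymbol{m}}
\newcommand{\pp}{\boldsymbol{p}}
\renewcommand{\ss}{\boldsymbol{s}}
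\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}

\title{\textbf{The Optimal Rate for the Whole Sequence of\\ Test Points of a Second-Order Method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The primal accelerated Newton method minimizes a convex function with Lipschitz continuous Hessian at the rate $O(1/k^3)$, and this rate holds at every point where it calls the oracle. We determine how far such a guarantee can be improved. Among dimension-free bounds on the functional residual that hold at all test points, the order $1/(k^3\ln^{3/2}k)$ is attainable and no smaller order is, although the best of the first $k$ points can converge as $O(1/k^{7/2})$. The lower bound covers all adaptive methods, including randomized ones whose guarantee holds for all $k$ simultaneously with probability $1/2$. It extends to the sequence of main iterates of any scheme that makes a fixed number of regularized Newton steps from an arbitrary prediction point. The matching method is deterministic, uses the parameters of the problem class, and solves nonlinear convex subproblems. We also find the trade-off between the two rates: for small $\omega$, keeping the test points at the level $(\omega/k)^3$ multiplies the optimal asymptotic bound for the best point by $\exp(\Theta(1/\omega^2))$.
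\end{abstract}

\section{Introduction}

We are interested in second-order methods for the problem
\beq \label{Problem}
f^{\star} \;=\; \min_{\xx\in\R^n} f(\xx),
\eeq
where $f$ is convex, its Hessian is Lipschitz continuous with constant $L_2$, and some solution $\xx^\star$ lies within distance $R$ of the starting point. All norms are Euclidean.

Doikov~\cite{doikov} recently proposed the \textit{primal accelerated Newton method}, which starts from $\xx_0=\yy_0$ and iterates
\beq \label{Primal}
\left.
\begin{array}{rcl}
\xx_{k+1} &=& \yy_k-\bigl(\nabla^2 f(\yy_k)+\frac{1}{\alpha_k}\mat{I}\bigr)^{-1}\nabla f(\yy_k)\\[8pt]
\yy_{k+1} &=& \xx_{k+1}+\beta_k(\xx_{k+1}-\xx_k)
\end{array}
\right\},\qquad k\ge 0.
\eeq
For an explicit choice of $\alpha_k$ and $\beta_k$, he proved that $f(\xx_k)-f^\star=O(L_2R^3/k^3)$ for all $k\geq 1$, and asked about equally simple schemes with the optimal rate $O(1/k^{7/2})$.

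Method~\eqref{Primal} follows a single trajectory. It calls the oracle once per iteration, makes one Newton step, and always accepts the result. Moreover, all its \textit{test points} $\yy_k$ converge at the rate $O(1/k^3)$ as well (see Section~\ref{SectionModel}). The known optimal methods behave differently: they discard trial points, damp an update after seeing its outcome, or run an inner loop of variable length. We show that some device of this kind is unavoidable. Without it, the exponent $3$ cannot be improved, however the parameters are adapted to the observed gradients and Hessians.

The reason is geometric. A test point placed at distance $d$ beyond the explored region may hit an unseen cubic wall and have a residual of order $L_2d^3$. So a method that promises the residual $\eps_kL_2R^3$ at its $k$th test point obeys a \textit{speed limit} of order $\eps_k^{1/3}R$. On the other hand, reaching the accuracy $\eps L_2R^3$ may require it to explore a path of length of order $R\sqrt{\ln(1/\eps)}$. We turn these observations into the necessary condition
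\beq \label{SpeedLimit}
\sum_{k=1}^N\eps_k^{1/3}\;=\;\Omega\Bigl(\sqrt{\ln(1/\eps_N)}\,\Bigr)\qquad\text{as }\eps_N\to0.
\eeq
It rules out $\eps_k=o(1/(k^3\ln^{3/2}k))$. We then construct a method that attains the order $1/(k^3\ln^{3/2}k)$. The resulting picture is given in Table~\ref{TableRates}.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l c c}
\toprule
Method & Best test point & Every test point\\
\midrule
\multicolumn{3}{c}{\textbf{Upper bounds}}\\
\midrule
Primal acceleration~\cite{doikov} & $O(k^{-3})$ & $O(k^{-3})$\\
Optimal methods~\cite{kovalev,carmonMS} & $O(k^{-7/2})$ & ---\\
\textbf{This paper}, Corollary~\ref{CorUpper}(a) & $O(k^{-7/2})$ & $O(k^{-3})$\\
\textbf{This paper}, Corollary~\ref{CorUpper}(b) & $O(k^{-13/4})$ & $O(k^{-3}\ln^{-3/2}k)$\\
\midrule
\multicolumn{3}{c}{\textbf{Lower bounds}}\\
\midrule
Any deterministic method~\cite{arjevani} & $\Omega(k^{-7/2})$ & $\Omega(k^{-7/2})$\\
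Any method, \textbf{this paper}, Corollary~\ref{CorWhole} & arbitrary & not $o(k^{-3}\ln^{-3/2}k)$\\
Any method, \textbf{this paper}, Corollary~\ref{CorTradeoff} & if $O(k^{-7/2})$ & then not $o(k^{-3})$\\
\bottomrule
\end{tabular}
\caption{Dimension-free worst-case bounds on the functional residual, in units of $L_2R^3$, as functions of the number $k$ of oracle calls. The last column concerns bounds that one method satisfies for all $k\ge1$.}
\label{TableRates}
\end{table}

\paragraph{Related Literature.}

Global rates for our problem class go back to the cubic regularization of Newton's method~\cite{nesterovpolyak} and its $O(1/k^3)$ acceleration~\cite{nesterov2008}. Monteiro and Svaiter~\cite{ms} reached the exponent $7/2$ by using an auxiliary search, whose logarithmic cost was removed in~\cite{kovalev,carmonMS}. The matching lower bound is due to Arjevani, Shamir and Shiff~\cite{arjevani}. See~\cite{agarwal,garg} for randomized methods, and~\cite{cheninexact,zhanglazy} for recent extensions to inexact and lazy Hessians. These lower bounds limit the information available after $k$ calls. They apply to the best point, and so cannot give an exponent below $7/2$ for the exact oracle.

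Guarantees for the \textit{whole sequence of test points} were advocated by Nesterov and Shikhman~\cite{shikhman}. They matter when each test point is a decision that is actually implemented. In first-order optimization they come for free: the optimal rate is attained at all test points both for nonsmooth~\cite{shikhman} and for smooth functions~\cite{kimfessler}. Our results show that this fails at order two.

The closest lower bounds known to us concern the \textit{anytime convergence} of gradient descent~\cite{kornowski,tsai,unknown}. There, too, a guarantee at every iterate restricts the long steps. In particular, the argument of~\cite{unknown} changes the objective just beyond the visited points, which is also the role of our wall. Those results are specific to gradient steps, whereas we put no restriction on the form of the method. Paths of length $R\sqrt{\ln\kappa}$, built from orthogonal pieces at geometrically separated scales, appear in the study of gradient flow on quadratics with condition number $\kappa$~\cite{gupta}. Our hard function is a one-sided variant of the chain of cubes from~\cite{arjevani}, and we hide its directions by the standard random rotation~\cite{woodworth,carmonLB}.

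\paragraph{Contributions.}

In Section~\ref{SectionModel} we define the guarantees under study. In Section~\ref{SectionHard} we construct the hard functions and show that one regularized Newton step reduces their residual by a factor of at most $8$.

Section~\ref{SectionLower} contains the lower bound (Theorem~\ref{TheoremLower}) and three consequences. No method has the rate $o(1/(k^3\ln^{3/2}k))$ at all test points. The same holds for the main iterates $\xx_k$ of~\eqref{Primal} and of the accelerated cubic Newton method, with any adaptive or random parameters. Finally, a method whose best point converges as $O(1/k^{7/2})$ cannot have the rate $o(1/k^3)$ at all test points.

In Section~\ref{SectionUpper} we develop a method that matches both bounds on the test points (Theorem~\ref{TheoremUpper}). Its outer loop is that of~\cite{ms}, with predetermined coefficients and an amortized inner loop as in~\cite{kovalev}. We add friction to shorten the trajectory, in the spirit of the velocity estimate of~\cite{chambolle}. The new ingredient is a procedure that approaches each prediction point through test points whose function values are certified in advance.

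\section{Test Points and Guarantees}
\label{SectionModel}

We start from the origin. Let $\mathcal F_n$ be the class of convex $C^2$ functions on $\R^n$ that satisfy
$$
\|\nabla^2f(\xx)-\nabla^2f(\yy)\|\;\le\; L_2\|\xx-\yy\|,\qquad \xx,\yy\in\R^n,
$$
and have a minimizer with $\|\xx^\star\|\le R$. Replacing $f$ by $f(R\,\cdot)/(L_2R^3)$, we assume from now on that
$$
\boxed{L_2\;=\;R\;=\;1.}
$$
In the general case, all bounds on residuals are multiplied by $L_2R^3$.

A \textit{method} generates test points $\yy_0=\0,\yy_1,\yy_2,\dots$. Each $\yy_k$ is a measurable function of a random seed and of the values, gradients and Hessians of $f$ at $\yy_0,\dots,\yy_{k-1}$. Every point at which the oracle is called counts as a test point. For $k\ge1$, we denote the current residual and the \textit{record} residual by
$$
F_k\;:=\;f(\yy_k)-f^\star,\qquad F_k^{\min}\;:=\;\min_{1\le i\le k}F_i .
$$
Let $\{\eps_k\}$ and $\{\delta_k\}$ be sequences of positive real numbers. A method has the \textit{whole-sequence rate} $\eps_k$ and the \textit{record rate} $\delta_k$ if, for every $n$ and every $f\in\mathcal F_n$,
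\beq \label{Guarantee}
\Prob\bigl(\,F_k\le\eps_k\ \text{ and }\ F^{\min}_k\le\delta_k\ \text{ for all }k\ge1\,\bigr)\;\ge\;\tfrac12 .
\eeq
When no record rate is mentioned, we take $\delta_k=\eps_k$. For a deterministic method, \eqref{Guarantee} is the usual worst-case guarantee.

Let us check that method~\eqref{Primal}, with the parameters of~\cite{doikov}, has a whole-sequence rate $O(1/k^3)$. There, $\beta_k=\frac{k}{k+4}$, so $\yy_1=\xx_1$. The step $\hh:=\xx_{k+1}-\xx_k$ equals $\frac3{k+3}$ times the difference of two points, both of which lie within distance $1$ of $\xx^\star$ by Theorem~1 of~\cite{doikov}. Hence $\|\hh\|\le\frac{6}{k+3}$. For $k\geq1$, put $\varphi(s):=f(\xx_{k+1}+s\hh)-f^\star\ge0$. Quadratic interpolation at the nodes $-1,-\frac12,0$ gives
$$
\varphi(1)\;\le\;3\varphi(-1)-8\varphi(-\tfrac12)+6\varphi(0)+\tfrac12\|\hh\|^3\;\le\;3\varphi(-1)+6\varphi(0)+\tfrac12\|\hh\|^3\;=\;O(1/k^3).
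$$
By convexity, $F_{k+1}=\varphi(\beta_k)\le\max\{\varphi(0),\varphi(1)\}=O(1/k^3)$.

\section{Hard Functions}
\label{SectionHard}

Our function is a chain of links that can only be discovered one after another. Each of the first $m$ links costs the method one oracle call. Each of the next $J$ links forces it to travel a distance of order $1/\sqrt J$. A wall is placed across one of these $J$ links.

Fix integers $m,J\ge1$, set $M:=m+J$ and $b:=\frac1{2\sqrt J}$, and take orthonormal vectors $\uu_1,\dots,\uu_{M+1}\in\R^n$. We define the lengths $b_i$ and the thresholds $\theta_i$ by
$$
(b_i,\theta_i)\;:=\;\Bigl(\frac1{2\sqrt m},\,\frac1{4m}\Bigr)\quad\text{for }1\le i\le m,
\qquad
(b_i,\theta_i)\;:=\;\Bigl(b,\,\frac13\Bigr)\quad\text{for }m<i\le M,
$$
and the heights $h_i$ by
\beq \label{Heights}
h_1\;:=\;\frac1{2\sqrt M},\qquad h_{i+1}\;:=\;\frac{1-\theta_i}{1+\theta_i}\,h_i .
\eeq
Note that $h_i\le\frac{1}{2\sqrt M}\le b_i$ and $\theta_i\ge\frac1{4m}$ for all $i$. Consider the affine functions
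$$
\xi_i(\xx)\;:=\;\frac{\la\uu_i,\xx\ra}{b_i},\qquad E_i(\xx)\;:=\;h_i\bigl(1-\xi_i(\xx)\bigr),\qquad q_i(\xx)\;:=\;\la\uu_i-\uu_{M+1},\xx\ra,
$$
for $1\le i\le M$, and let $E_0:=0$. With $(s)_+:=\max\{s,0\}$, the chain truncated after $i$ links is
$$
f_i(\xx)\;:=\;\frac1{125}\Bigl[\,(\|\xx\|-1)_+^3+\sum_{l=1}^i\bigl(E_l(\xx)-E_{l-1}(\xx)\bigr)_+^3\Bigr].
$$
For an index $j\in\{m+1,\dots,M\}$ and a position $\tau\in(\frac b6,\frac b4)$ of the wall, our \textit{hard function} is
\beq \label{Hard}
\boxed{f(\xx)\;:=\;f_M(\xx)+\frac1{125}\bigl(q_j(\xx)-\tau\bigr)_+^3 .}
\eeq

\begin{lemma}\label{LemmaHard}
Function~\eqref{Hard} belongs to $\mathcal F_n$, and $f^\star=0$. Moreover,
\beq \label{Gap}
\xi_M(\xx)<\tfrac13\qquad\Longrightarrow\qquad f(\xx)\;>\;2^{-7J-12}\,m^{-7/2}.
\eeq
\end{lemma}

\begin{proof}
The function is convex, nonnegative and $C^2$. It vanishes at $\xx^\star=\sum_{i=1}^Mb_i\uu_i+\frac12\uu_{M+1}$, and $\|\xx^\star\|^2=\frac34$.

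The Hessian of $\zz\mapsto\sum_l(z_l)_+^3$ is $6$-Lipschitz. Since $h_i\le b_i$, the linear part of the map $\xx\mapsto(E_l(\xx)-E_{l-1}(\xx))_{l=1}^M$ has norm at most $2$. So, before division by $125$, the links contribute at most $6\cdot2^3=48$ to the Lipschitz constant of the Hessian. Likewise, the wall contributes at most $6\cdot2^{3/2}<17$. For $\|\xx\|>1$, the third derivative of $(\|\xx\|-1)^3$ along a unit vector with radial component $a$ equals
$$
6a^3+9a(1-a^2)\bigl(1-\|\xx\|^{-2}\bigr)\;\in\;[-9,9].
$$
The norm of a symmetric trilinear form is attained on the diagonal, so this term contributes at most $9$. The total is less than $125$.

In~\eqref{Heights}, the first $m$ ratios have product at least $(1-\frac1{2m})^m\ge\frac12$, and the other ratios equal $\frac12$. Thus $h_M\ge2^{-J}h_1$. If $\xi_M(\xx)<\frac13$, then $E_M(\xx)>2^{-J}/(3\sqrt M)$. By the power mean inequality,
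$$
f(\xx)\;\ge\;\frac{E_M(\xx)^3}{125M^2}\;>\;\frac{2^{-3J}}{3375\,M^{7/2}}.
$$
Since $M\le2^Jm$, we obtain~\eqref{Gap}.
\end{proof}

To pass from test points to the main iterates of a method, we call $\ss$ a \textit{Newton-type step} at $\yy$ if
\beq \label{NewtonType}
\la\nabla f(\yy)+\nabla^2f(\yy)\ss,\;\ss\ra\;\le\;0 .
\eeq
That is, the step does not go past the minimum of the quadratic model along its own direction. This holds for $\ss=-\eta(\nabla^2f(\yy)+\mat B)^{-1}\nabla f(\yy)$ with any $\mat B\succeq\0$ and $\eta\in[0,1]$, and for cubic and trust-region steps. It also holds for every inexact solution with $\|\nabla f(\yy)+(\nabla^2f(\yy)+\frac1\alpha\mat I)\ss\|\le\frac1\alpha\|\ss\|$. The tolerance of~\cite[Section~5]{doikov} for inexact linear solvers, with the parameters allowed there, implies this inequality.

\begin{lemma}\label{LemmaNewton}
For function~\eqref{Hard} and any Newton-type step $\ss$ at $\yy$, we have $f(\yy+\ss)\ge\frac18f(\yy)$.
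\end{lemma}

\begin{proof}
The function $\phi:=f^{1/3}$ is the $\ell_3$-norm of a vector of nonnegative convex functions, so it is convex. We may assume that $\phi(\yy)>0$. Then, at the point $\yy$,
$$
\nabla f\;=\;3\phi^2\nabla\phi,\qquad \nabla^2f\;=\;6\phi\,\nabla\phi\nabla\phi^\top+3\phi^2\nabla^2\phi\;\succeq\;6\phi\,\nabla\phi\nabla\phi^\top .
$$
For $z:=\la\nabla\phi(\yy),\ss\ra$, condition~\eqref{NewtonType} gives $\phi(\yy)z+2z^2\le0$, so $z\ge-\frac12\phi(\yy)$. By convexity, $\phi(\yy+\ss)\ge\phi(\yy)+z\ge\frac12\phi(\yy)$.
\end{proof}

\section{Lower Bound Analysis}
\label{SectionLower}

We now draw the hard function at random. The frame $(\uu_1,\dots,\uu_{M+1})$ is uniform among orthonormal frames, $j$ is uniform in $\{m+1,\dots,M\}$, and $\tau$ is uniform in $(\frac b6,\frac b4)$. These three objects and the seed of the method are independent.

\begin{theorem}\label{TheoremLower}
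Let $m,J,N\ge1$ be integers, let $\eps_1,\dots,\eps_N>0$, and set $M:=m+J$ and $\rho:=1+5\max_k\eps_k^{1/3}$. Assume that
\beq \label{Dimension}
n\;\ge\;M+1152\,\rho^2m^2M\ln\bigl(16N(M+1)\bigr).
\eeq
Then, for any method applied to the random function~\eqref{Hard},
\beq \label{MainLower}
\Prob\Bigl(F_k\le\eps_k\text{ for all }1\le k\le N,\ \text{ and }\ F_N^{\min}\le2^{-7J-12}m^{-7/2}\Bigr)
\;\le\;\frac18+\frac{120}{\sqrt J}\sum_{k=m+1}^N\eps_k^{1/3}.
\eeq
\end{theorem}

\begin{proof}
Let $\mathcal S$ be the event in~\eqref{MainLower}. On $\mathcal S$, the radial term and the wall in~\eqref{Hard} give
\beq \label{OnSuccess}
\|\yy_k\|\;\le\;\rho,\qquad q_j(\yy_k)-\tau\;\le\;5\eps_k^{1/3},\qquad 1\le k\le N.
\eeq

\textit{A run without the wall.} Using the same seed, we define auxiliary points $\hat\yy_k$ and counters $\sigma_k\in\{1,\dots,M+1\}$. Start with $\hat\yy_0=\0$ and $\sigma_0=1$. At $\hat\yy_k$, we give the method the oracle answer for the function $f_{\min\{\sigma_k,M\}}$, and it responds with $\hat\yy_{k+1}$. Let $i=\sigma_k$. If $i\le M$ and $\xi_i(\hat\yy_{k+1})\ge\theta_i$, we say that $\hat\yy_{k+1}$ \textit{passes link $i$}, and we set $\sigma_{k+1}=i+1$. Otherwise, $\sigma_{k+1}=i$. This run is independent of $(j,\tau)$, and $\sigma_{k-1}\le k$.

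Call an index $l\le M+1$ \textit{hidden at time} $k\ge1$ if $l>\min\{\sigma_{k-1},M\}$. The index $M+1$ is always hidden. Set $\eta:=\frac1{24m\sqrt M}$, and let $\mathcal G$ be the event that
$$
|\la\uu_l,\hat\yy_k\ra|\;\le\;\frac\eta\rho\,\|\hat\yy_k\|\qquad\text{whenever }1\le k\le N\text{ and }l\text{ is hidden at time }k .
$$
Fix $k$ and $l$. The seed and the vectors $\uu_1,\dots,\uu_{l-1}$ determine whether $l$ is hidden at time $k$. If it is, they also determine $\hat\yy_k$. Conditionally on these data, $\uu_l$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. For a uniform unit vector $\uu\in\R^d$ and a fixed $\yy$, we have $\Prob(|\la\uu,\yy\ra|>s\|\yy\|)\le2e^{-ds^2/2}$, see~\cite[Lemma~2.2]{ball}. By the union bound and~\eqref{Dimension},
$$
1-\Prob(\mathcal G)\;\le\;2N(M+1)\exp\Bigl(-\frac{(n-M)\eta^2}{2\rho^2}\Bigr)\;\le\;\frac18 .
$$

\textit{The two runs agree until the wall is reached.} Assume that both $\mathcal S$ and $\mathcal G$ occur. Let $\kappa$ be the first $k\le N$ with $q_j(\hat\yy_k)\ge\tau$, and let $\kappa=\infty$ if there is none. Clearly, $\kappa\ge1$. Whenever $\yy_k=\hat\yy_k$ for some $1\le k\le N$, the first bound in~\eqref{OnSuccess} implies, for all $l$ hidden at time $k$,
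\beq \label{Small}
|\la\uu_l,\yy_k\ra|\;\le\;\eta\;\le\;\frac b{12},\qquad\text{and}\qquad|\xi_l(\yy_k)|\;\le\;\frac1{12m}\quad\text{if }l\le M.
\eeq

We claim that $\yy_k=\hat\yy_k$ for all $k\le\min\{\kappa,N\}$. By induction, it is enough to show that if $\yy_k=\hat\yy_k$ and $k<\min\{\kappa,N\}$, then $f$ coincides with $f_{\min\{\sigma_k,M\}}$ near $\yy_k$. The wall vanishes near $\yy_k$, because $q_j(\yy_k)<\tau$. Consider a link $l$ with $\sigma_k<l\le M$. For $k=0$, we have $E_l(\0)=h_l<h_{l-1}=E_{l-1}(\0)$. For $k\ge1$, the index $l$ is hidden, so $\xi_l(\yy_k)>-\theta_{l-1}$. The index $l-1$ is either hidden too, or equal to $\sigma_{k-1}=\sigma_k$, in which case $\yy_k$ does not pass link $l-1$. In both cases, $\xi_{l-1}(\yy_k)<\theta_{l-1}$. Hence,
$$
E_l(\yy_k)\;<\;h_l(1+\theta_{l-1})\;\overset{\eqref{Heights}}{=}\;h_{l-1}(1-\theta_{l-1})\;<\;E_{l-1}(\yy_k).
$$
So link $l$ vanishes near $\yy_k$, and the claim is proved.

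\textit{The wall is reached on link $j$.} If a point $\yy_k$ with $k\le\min\{\kappa,N\}$ passes link $j$, then
\beq \label{Passing}
q_j(\yy_k)\;\overset{\eqref{Small}}{\ge}\;\frac b3-\frac b{12}\;>\;\tau,\qquad\text{and therefore }k=\kappa .
\eeq
Suppose that $\kappa=\infty$. By~\eqref{Gap} and the bound on $F_N^{\min}$, we have $\xi_M(\yy_k)\ge\frac13$ for some $1\le k\le N$. By~\eqref{Small}, the index $M$ is not hidden at time $k$, and so $\sigma_k=M+1$. Thus link $j$ has been passed, which contradicts~\eqref{Passing}. We conclude that $\kappa\le N$.

By~\eqref{Passing}, link $j$ is not passed before time $\kappa$, so $\sigma_{\kappa-1}\le j$. If $\sigma_{\kappa-1}<j$, then $j$ is hidden at time $\kappa$, and~\eqref{Small} gives $q_j(\yy_\kappa)\le\frac b6<\tau$, which is false. Therefore $j=\sigma_{\kappa-1}$, and in particular $\kappa\ge j\geq m+1$.

Together with the second bound in~\eqref{OnSuccess}, this shows that
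$$
\mathcal S\cap\mathcal G\;\subseteq\;\bigcup_{k=m+1}^N\Bigl\{\,j=\sigma_{k-1},\quad q_j(\hat\yy_k)-5\eps_k^{1/3}\le\tau\le q_j(\hat\yy_k)\Bigr\}.
$$
Given the seed and the frame, the $k$th event prescribes one value of $j$ and an interval of length $5\eps_k^{1/3}$ for $\tau$. Its probability is at most $\frac1J\cdot\frac{12}{b}\cdot5\eps_k^{1/3}=120\,\eps_k^{1/3}/\sqrt J$. Summing over $k$ gives~\eqref{MainLower}.
\end{proof}

If a method satisfies~\eqref{Guarantee} and $\delta_N\le2^{-7J-12}m^{-7/2}$, then the left hand side of~\eqref{MainLower} is at least~$\frac12$. Taking $m=1$, $\delta_N=\eps_N$ and the largest admissible $J$, we obtain~\eqref{SpeedLimit}. Note that the guarantee is used only on the hard functions.

\begin{corollary}\label{CorWhole}
Any whole-sequence rate of any method satisfies
$$
\limsup_{k\to\infty}\;\eps_k\,k^3\ln^{3/2}k\;\ge\;10^{-9}.
$$
\end{corollary}

\begin{proof}
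Otherwise, $\eps_k^{1/3}\le10^{-3}/(k\sqrt{\ln k})$ for all large $k$, and $\sum_{k\le N}\eps_k^{1/3}\le2\cdot10^{-3}\sqrt{\ln N}+O(1)$. Take $m=1$ and $J=\lfloor\frac37\log_2N\rfloor$. For large $N$, we have $\eps_N\le2^{-12}N^{-3}\le2^{-7J-12}$ and $J\ge0.6\ln N$. The right hand side of~\eqref{MainLower} is then at most $\frac18+0.31+o(1)<\frac12$, a contradiction.
\end{proof}

In this proof, \eqref{Dimension} only requires $n$ of order $\ln^2N$. So the obstruction is present in dimensions far smaller than the number of oracle calls.

Let us return to method~\eqref{Primal}. Fix an integer $S\ge1$. In an \textit{$S$-step Newton scheme}, iteration $t\ge0$ selects a prediction point by an arbitrary rule, the first one being $\0$. It then makes $S$ consecutive Newton-type steps, calling the oracle once before each of them, and denotes the result by $\xx_{t+1}$. There are no other oracle calls. All choices may depend on the seed and on all oracle answers received so far. Method~\eqref{Primal} with any such rule for $\alpha_k>0$ and $\beta_k\in\R$ is a $1$-step scheme. So is the accelerated cubic Newton method~\cite{nesterov2008} if its dual sequence is built from the answers at the test points. If, as in~\cite{nesterov2008}, the gradient at $\xx_{t+1}$ is also evaluated, it is a $2$-step scheme whose second step is zero.

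\begin{corollary}\label{CorPrimal}
Suppose that, for every $n$ and $f\in\mathcal F_n$, an $S$-step Newton scheme ensures with probability at least $\frac12$ that $f(\xx_t)-f^\star\le\bar\eps_t$ for all $t\ge1$, where $0<\bar\eps_t<\infty$. Then
$$
\limsup_{t\to\infty}\;\bar\eps_t\,t^3\ln^{3/2}t\;\ge\;\frac{10^{-9}}{8^SS^3}.
$$
\end{corollary}

\begin{proof}
The test point $\yy_k$ belongs to iteration $\lfloor k/S\rfloor$. By Lemma~\ref{LemmaNewton}, on the hard functions the scheme has the whole-sequence rate $\eps_k=8^S\bar\eps_{\lfloor k/S\rfloor+1}$. It remains to apply Corollary~\ref{CorWhole}.
\end{proof}

The first $m$ links allow us to show that any gain over $1/k^3$ slows down the record.

\begin{corollary}\label{CorTradeoff}
Let $0<\omega\le10^{-3}$, and let a method satisfy~\eqref{Guarantee} with $\eps_k\le(\omega/k)^3$ for all large $k$. Then
$$
\liminf_{N\to\infty}\;\delta_NN^{7/2}\;\ge\;2^{7J/2-12},\qquad\text{where }J:=\bigl\lfloor(1000\,\omega)^{-2}\bigr\rfloor .
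$$
In particular, no method has both $\delta_k=O(1/k^{7/2})$ and $\eps_k=o(1/k^3)$.
\end{corollary}

\begin{proof}
Take $m=\lceil N/8^J\rceil$. For large $N$, we have $\sum_{k=m+1}^N\eps_k^{1/3}\le\omega\ln\frac Nm\le\omega J\ln8$. So the right hand side of~\eqref{MainLower} is at most $\frac18+250\,\omega\sqrt J\le\frac38$. Hence $\delta_N>2^{-7J-12}m^{-7/2}$, and we let $N\to\infty$. The last statement follows by letting $\omega\to0$.
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{TheoremLower}, the two functions agree in a neighborhood of each test point before time $\kappa$. So the theorem holds for every local oracle. It also extends to convex functions with a Lipschitz derivative of any order $p\ge1$. Replace the cubes by powers $p+1$, and $\frac1{125}$ by a small constant depending on $p$. Outside the unit ball, the radial term is a sum of smooth homogeneous functions of degrees at most $p+1$, so its derivative of order $p+1$ is bounded. For $m=1$, the gap in~\eqref{Gap} becomes $2^{-C_pJ}$, and $5\eps_k^{1/3}$ becomes $C_p\eps_k^{1/(p+1)}$, with $C_p$ depending only on $p$. Nothing else changes, and we get $\limsup_k\eps_k(k\sqrt{\ln k})^{p+1}>0$.
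\end{remark}

\section{Acceleration with a Speed Limit}
\label{SectionUpper}

We now show that Corollaries~\ref{CorWhole} and~\ref{CorTradeoff} are tight. We use the convex cubic model~\cite{nesterovpolyak}
$$
U_{\yy}(\xx)\;:=\;f(\yy)+\la\nabla f(\yy),\xx-\yy\ra+\tfrac12\la\nabla^2f(\yy)(\xx-\yy),\xx-\yy\ra+\tfrac16\|\xx-\yy\|^3 .
$$
By Lipschitz continuity of the Hessian, for all $\xx$ and $\yy$,
\beq \label{Model}
f(\xx)\;\le\;U_{\yy}(\xx)\;\le\;f(\xx)+\tfrac13\|\xx-\yy\|^3,\qquad\|\nabla f(\xx)-\nabla U_{\yy}(\xx)\|\;\le\;\|\xx-\yy\|^2 .
\eeq
As before, $k$ counts oracle calls, while $t\ge1$ counts outer iterations. We set $A_0:=0$ and
$$
A_t\;:=\;t^{7/2},\qquad a_t\;:=\;A_t-A_{t-1},\qquad\gamma_t\;:=\;\frac{a_t}{A_t},\qquad\lambda_t\;:=\;\frac1{\gamma_t^2A_t}.
$$
Since $\gamma_t=1-(1-\frac1t)^{7/2}$, we have
\beq \label{Params}
\frac1t\;\le\;\gamma_t\;\le\;\min\Bigl\{1,\frac7{2t}\Bigr\},\qquad\lambda_t\;\le\;t^{-3/2},\qquad\frac{\gamma_t}{\lambda_t}\;\le\;43\sqrt t .
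\eeq
The speed limit at call $k$ is $\omega_k/k$, for a given sequence $\omega_k>0$. The method calls the oracle at $\yy_0=\0$, sets $\xx_0=\vv_0=\zz_0=\0$, and performs the following steps for $t=1,2,\dots$

\begin{tcolorbox}[colback=white,colframe=black,sharp corners,boxrule=0.5pt]
\begin{enumerate}
\item \textit{Friction.} Set $\ww_t:=\vv_{t-1}+\frac{\gamma_t}2(\zz_{t-1}-\vv_{t-1})$ and $\zz_t:=\zz_{t-1}+\frac{\gamma_t}2(\vv_{t-1}-\zz_{t-1})$.

\item \textit{Prediction.} Set $\cc_t:=(1-\gamma_t)\xx_{t-1}+\gamma_t\ww_t$ and $\Phi_t(\xx):=f(\xx)+\frac{\lambda_t}2\|\xx-\cc_t\|^2$.

\item \textit{Walk.} Set $\yy:=\xx_{t-1}$ and put a marker at $\mm:=\xx_{t-1}$. While $\mm\ne\cc_t$:
\begin{enumerate}
\item Let $k$ be the index of the next oracle call, and $d:=\max\{\omega_k/k,\;t^{-7/6}\}$. Move $\mm$ towards $\cc_t$ by the distance $\min\{d,\|\cc_t-\mm\|\}$.
\item Let $K:=\{\xx:\,U_{\yy}(\xx)\le\Phi_t(\xx_{t-1})+9d^3\}$. If $K$ is empty, end the walk. Otherwise, replace $\yy$ by the projection of $\mm$ onto $K$, and call the oracle at $\yy$.
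\end{enumerate}

\item \textit{Descent.} Let $\xx^{(0)}$ be whichever of $\yy$ and $\xx_{t-1}$ is closer to $\cc_t$. For $i=1,2,\dots$, call the oracle at
$$
\xx^{(i)}\;:=\;\argmin_{\xx}\Bigl[\,U_{\xx^{(i-1)}}(\xx)+\tfrac{\lambda_t}2\|\xx-\cc_t\|^2\Bigr],
$$
until $\|\nabla\Phi_t(\xx^{(i)})\|\le\frac{\lambda_t}2\|\xx^{(i)}-\cc_t\|$. Let $\xx_t$ be the last point.

\item \textit{Correction.} Set $\vv_t:=\ww_t-a_t\nabla f(\xx_t)$.
\end{enumerate}
\end{tcolorbox}

The method never jumps to the prediction point $\cc_t$, which may lie deep inside a wall. Let $\pp_t$ be the exact minimizer of $\Phi_t$, and denote
$$
r_t\;:=\;\|\pp_t-\cc_t\|,\qquad P_t\;:=\;\|\cc_t-\xx_{t-1}\|,\qquad D_t\;:=\;\|\xx^{(0)}-\pp_t\|.
$$
By the choice of $\xx^{(0)}$, we always have $D_t\le P_t+r_t$. The next lemma shows that, when $r_t$ is small, the walk provides a starting point almost as good as $\cc_t$ itself.

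\begin{lemma}\label{LemmaInner}
If $r_t\le t^{-7/6}$, then $D_t\le2r_t$. In all cases, the values $\Phi_t(\xx^{(i)})$ do not increase, and the descent stops after at most $9+12(D_t/\lambda_t)^{3/4}$ oracle calls.
\end{lemma}

\begin{proof}
The walk is finite, because $d\ge t^{-7/6}$. Assume that $r_t\le t^{-7/6}$. We show that the walk preserves the inequality $\|\yy-\mm\|\le r_t$, which holds at its start. Write the new marker as $\mm^+=(1-\theta)\xx_{t-1}+\theta\cc_t$ with $\theta\in[0,1]$, and let $\uu:=(1-\theta)\xx_{t-1}+\theta\pp_t$. Both $f(\xx_{t-1})$ and $f(\pp_t)$ are at most $\Phi_t(\xx_{t-1})$, and hence so is $f(\uu)$. Further,
$$
\|\uu-\mm^+\|\;\le\;r_t,\qquad\|\uu-\yy\|\;\le\;r_t+d+r_t\;\le\;3d .
$$
By~\eqref{Model}, we get $\uu\in K$. So $K$ is nonempty, and the projection of $\mm^+$ lies within distance $r_t$ of $\mm^+$. The walk therefore ends with $\|\yy-\cc_t\|\le r_t$, which gives $D_t\le2r_t$.

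For the descent, we follow the standard analysis of cubic regularization~\cite{nesterovpolyak} and omit the index $t$. By~\eqref{Model}, for all $i\geq0$ and all $\xx$,
\beq \label{CubicStep}
\Phi(\xx^{(i+1)})\;\le\;\Phi(\xx)+\tfrac13\|\xx-\xx^{(i)}\|^3,\qquad\|\nabla\Phi(\xx^{(i+1)})\|\;\le\;\|\xx^{(i+1)}-\xx^{(i)}\|^2 .
\eeq
Let $\chi_i:=(\Phi(\xx^{(i)})-\Phi(\pp))/\lambda^3$. Taking $\xx=\xx^{(i)}$ shows that $\chi_i$ does not increase. Taking $\xx=\pp$ gives $\chi_1\le\frac13(D/\lambda)^3$. By strong convexity, $\|\xx^{(i)}-\pp\|\le\lambda\sqrt{2\chi_i}$. Hence, taking $\xx=(1-\theta)\xx^{(i)}+\theta\pp$, we obtain
$$
\chi_{i+1}\;\le\;(1-\theta)\chi_i+\theta^3\chi_i^{3/2},\qquad\theta\in[0,1].
$$
If $\chi_i>\frac14$, the choice $\theta=(4\chi_i)^{-1/4}$ gives $\chi_{i+1}\le(1-\frac\theta2)\chi_i$, and so $\chi_{i+1}^{1/4}\le\chi_i^{1/4}-\frac1{12}$. If $\chi_i\le\frac14$, the choice $\theta=1$ gives $\chi_{i+1}\le\frac12\chi_i$. Thus, for some $i\le8+12(D/\lambda)^{3/4}$,
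$$
\chi_i\;\le\;2^{-7}\min\{\tfrac14,\chi_1\}\;\le\;\tfrac1{32}\min\{1,r/\lambda\}^2 .
$$
The last inequality is clear if $r\ge\lambda$. If $r<\lambda$, then $r\le t^{-7/6}$ by~\eqref{Params}, so $D\le2r$ and $\chi_1\le3(r/\lambda)^2$.

For this $i$, both $\xx^{(i)}$ and $\xx^{(i+1)}$ lie within distance $\frac14\min\{\lambda,r\}$ of $\pp$. By~\eqref{CubicStep}, we have $\|\nabla\Phi(\xx^{(i+1)})\|\le\frac14\lambda r$, while $\|\xx^{(i+1)}-\cc\|\ge\frac34r$. So the descent stops at step $i+1$ at the latest.
\end{proof}

Thus the method is well defined. We turn to the outer loop. The last bound of the next lemma is the counterpart of the path of length $\sqrt J$ in our hard function.

\begin{lemma}\label{LemmaOuter}
For all $t\ge1$ and $T\ge t_0\ge1$, we have
\beq \label{Outer}
f(\xx_t)-f^\star\le\frac1{A_t},\qquad\sum_{t\ge1}\frac{r_t^2}{\gamma_t^2}\le6,\qquad P_t\le5\gamma_t,\qquad\sum_{t=t_0}^TP_t\le8+10\sqrt{\ln\frac T{t_0}} .
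\eeq
\end{lemma}

\begin{proof}
Denote $\ss_t:=\xx_t-\cc_t$, $\grad_t:=\nabla f(\xx_t)$ and $e_t:=\|\vv_{t-1}-\zz_{t-1}\|$. Squaring the stopping condition $\|\grad_t+\lambda_t\ss_t\|\le\frac{\lambda_t}2\|\ss_t\|$ and multiplying by $\frac{A_t}{2\lambda_t}$, we get
$$
A_t\la\grad_t,\ss_t\ra+\frac{a_t^2}2\|\grad_t\|^2\;\le\;-\frac{3\|\ss_t\|^2}{8\gamma_t^2}.
$$
Convexity of $f$, the correction step and the friction step give, respectively,
\begin{align*}
A_t\bigl(f(\xx_t)-f^\star\bigr)&\;\le\;A_{t-1}\bigl(f(\xx_{t-1})-f^\star\bigr)+A_t\la\grad_t,\ss_t\ra+a_t\la\grad_t,\ww_t-\xx^\star\ra,\\
\tfrac12\|\vv_t-\xx^\star\|^2&\;=\;\tfrac12\|\ww_t-\xx^\star\|^2-a_t\la\grad_t,\ww_t-\xx^\star\ra+\tfrac{a_t^2}2\|\grad_t\|^2,\\
\tfrac12\|\ww_t-\xx^\star\|^2+\tfrac12\|\zz_t-\xx^\star\|^2&\;=\;\tfrac12\|\vv_{t-1}-\xx^\star\|^2+\tfrac12\|\zz_{t-1}-\xx^\star\|^2-\tfrac{\gamma_t}2\bigl(1-\tfrac{\gamma_t}2\bigr)e_t^2 .
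\end{align*}
Adding these four relations and telescoping, we obtain the invariant
\beq \label{Invariant}
A_t\bigl(f(\xx_t)-f^\star\bigr)+\tfrac12\|\vv_t-\xx^\star\|^2+\tfrac12\|\zz_t-\xx^\star\|^2+\sum_{i=1}^t\Bigl[\frac{\gamma_ie_i^2}4+\frac{3\|\ss_i\|^2}{8\gamma_i^2}\Bigr]\;\le\;1 .
\eeq
This proves the first bound. By strong convexity, $\|\xx_t-\pp_t\|\le\|\nabla\Phi_t(\xx_t)\|/\lambda_t\le\frac12\|\ss_t\|$. Hence $r_t\le\frac32\|\ss_t\|$, and the second bound follows.

The invariant also implies $e_t\le2$ and $\|\ss_t\|\le2\gamma_t$. Let $\Delta_t:=\|\xx_t-\zz_t\|$. From the identity
$$
\xx_t-\zz_t\;=\;(1-\gamma_t)(\xx_{t-1}-\zz_{t-1})+\tfrac{\gamma_t}2(1-\gamma_t)(\vv_{t-1}-\zz_{t-1})+\ss_t
$$
we get $\Delta_t\le(1-\gamma_t)\Delta_{t-1}+\frac12\gamma_te_t+\|\ss_t\|$. So $\Delta_t\le3$ by induction. Moreover,
$$
P_t\;=\;\gamma_t\|\ww_t-\xx_{t-1}\|\;\le\;\gamma_t(e_t+\Delta_{t-1})\;\le\;\Delta_{t-1}-\Delta_t+\tfrac32\gamma_te_t+\|\ss_t\| .
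$$
The first inequality gives $P_t\le5\gamma_t$. Summing the second one, and using the Cauchy--Schwarz inequality, \eqref{Invariant} and $\gamma_t^2\le\gamma_t$, we get
$$
\sum_{t=t_0+1}^TP_t\;\le\;3+\Bigl(3+\sqrt{8/3}\Bigr)\Bigl(\sum_{t=t_0+1}^T\gamma_t\Bigr)^{1/2}\;\overset{\eqref{Params}}{\le}\;3+10\sqrt{\ln\frac T{t_0}} .
$$
It remains to add $P_{t_0}\le5$.
\end{proof}

\begin{theorem}\label{TheoremUpper}
Let $\omega_k\in(0,1]$ be nonincreasing, with $k\omega_k$ nondecreasing. There is an absolute constant $C$ such that, for every $n$, every $f\in\mathcal F_n$ and every $k\ge1$, the test points of our method satisfy
\beq \label{MainUpper}
F_k^{\min}\;\le\;\frac{e^{C/\omega_k^2}}{k^{7/2}},\qquad F_k\;\le\;C\Bigl(\frac{\omega_k}k\Bigr)^3+\frac{e^{C/\omega_k^2}}{k^{7/2}} .
\eeq
\end{theorem}

\begin{proof}
We denote by $t(k)$ the outer iteration that contains call $k\ge1$, and by $C_1,C_2,C_3$ absolute constants. Each iteration makes at least one call, so $t(k)\le k$.

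\textit{Cost of the descents.} Let $\nu_t:=r_t/\lambda_t$. If $r_t\le t^{-7/6}$, then $D_t/\lambda_t\le2\nu_t$. Otherwise, $\nu_t>t^{1/3}$ by~\eqref{Params}, and $D_t\le P_t+r_t\le8\gamma_t$ by~\eqref{Outer}. So in this case $D_t/\lambda_t\le344\sqrt t\le344\,\nu_t^{3/2}$. In both cases, Lemma~\ref{LemmaInner} bounds the number of calls in the descent by $1000(1+\nu_t^2)$. By~\eqref{Params} and~\eqref{Outer},
$$
\sum_{t=1}^T\nu_t^2\;\le\;43^2\,T\sum_{t=1}^T\frac{r_t^2}{\gamma_t^2}\;\le\;6\cdot43^2\,T .
$$
Hence, the first $T$ descents make at most $C_1T$ calls in total.

\textit{Residuals at the test points.} Let $t=t(k)$. If $t=1$, there is no walk, $\lambda_1=1$, and~\eqref{CubicStep} with $\xx=\xx^\star$ gives $F_k\le\Phi_1(\xx^{(1)})-f^\star\le1$. Let $t\ge2$. By~\eqref{Outer},
$$
f(\xx_{t-1})-f^\star\;\le\;\frac{2^{7/2}}{A_t},\qquad\frac{\lambda_t}2P_t^2\;\le\;\frac{25}{2A_t},\qquad\text{so}\qquad\Phi_t(\xx_{t-1})-f^\star\;\le\;\frac{24}{A_t}.
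$$
If call $k$ is made during the walk,  the definition of $K$ and~\eqref{Model} give $F_k\le33/A_t+9(\omega_k/k)^3$.

If it is made during the descent, then $F_k\le\Phi_t(\xx^{(0)})-f^\star$. When $\xx^{(0)}=\xx_{t-1}$, this is at most $24/A_t$. Otherwise, $\xx^{(0)}=\yy_{k'}$ is the last point of the walk and $\|\xx^{(0)}-\cc_t\|\le P_t$, so $F_k\le46/A_t+9(\omega_{k'}/k')^3$. Here $k-k'\le C_1t\le C_1k'$. Since $k'\omega_{k'}\le k\omega_k$, we get $\omega_{k'}/k'\le(1+C_1)^2\omega_k/k$.

For $t\ge2$, the point $\xx_{t-1}$ is an earlier test point. So in all cases,
\beq \label{ByIteration}
F_k^{\min}\;\le\;\frac{12}{t(k)^{7/2}},\qquad F_k\;\le\;\frac{46}{t(k)^{7/2}}+C_2\Bigl(\frac{\omega_k}k\Bigr)^3 .
\eeq

\textit{Cost of the walks.} It remains to bound $t(k)$ from below. We say that a call is \textit{full} if it is made in a walk right after the marker has moved by the whole distance $d$. Each walk has at most one call that is not full. So among the calls $1,\dots,i$, at most $C_3t(i)$ are not full, where $C_3:=C_1+1$.

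Fix $k$, and let $k_0$ be the largest $i\le k$ with $i\le2C_3t(i)$. It exists, since $i=1$ qualifies. Set $B:=\lfloor\log_4(k/k_0)\rfloor$. Then
\beq \label{IterationCount}
t(k)\;\ge\;t(k_0)\;\ge\;\frac{k_0}{2C_3}\;\ge\;\frac{k}{8C_3\,4^{B}} .
\eeq
Suppose that $B\ge1$. For $k_0<i\le k$, we have $C_3t(i)<i/2$, so fewer than half of the calls $1,\dots,i$ are not full. Take $i=4^lk_0$ with $1\le l\le B$. The block of calls $(i/4,\,i]$ contains at least $i/4$ full calls, and each of them moves the marker by at least $\omega_k/i$. Thus the marker travels at least $\omega_k/4$ in each of these $B$ disjoint blocks.

All these moves occur in iterations $t(k_0),\dots,t(k)$, and the marker travels at most $P_t$ in iteration~$t$. Also, $t(k)<k/(2C_3)$, so $t(k)/t(k_0)\le k/k_0<4^{B+1}$. By~\eqref{Outer},
$$
\frac{B\omega_k}4\;\le\;8+10\sqrt{(B+1)\ln4}\;\le\;20\sqrt{2B}.
$$
Hence $B\le12800/\omega_k^2$, which is also true for $B=0$. We substitute this into~\eqref{IterationCount} and then into~\eqref{ByIteration}. Since $\omega_k\le1$, constant factors can be absorbed into $e^{C/\omega_k^2}$, and we obtain~\eqref{MainUpper}.
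\end{proof}

Two choices of the speed limit give the bounds announced in Table~\ref{TableRates}.

\begin{corollary}\label{CorUpper}
\textup{(a)} For a constant $\omega_k\equiv\omega\in(0,1]$, the method satisfies~\eqref{Guarantee} with
$$
\eps_k\;=\;\bigl(C+o(1)\bigr)\Bigl(\frac\omega k\Bigr)^3,\qquad\delta_k\;=\;\frac{e^{C/\omega^2}}{k^{7/2}} .
$$
In particular, $\omega=1$ gives $F_k=O(1/k^3)$ together with $F_k^{\min}=O(1/k^{7/2})$.

\textup{(b)} For $\omega_k:=\min\bigl\{1,\sqrt{4C/\ln(k+1)}\bigr\}$, we have $e^{C/\omega_k^2}=\max\{e^C,(k+1)^{1/4}\}$. Therefore $F_k^{\min}=O(1/k^{13/4})$ and, in the original scale,
$$
\boxed{f(\yy_k)-f^\star\;=\;O\Bigl(\frac{L_2R^3}{k^3\ln^{3/2}(k+1)}\Bigr),\qquad k\ge1 .}
$$
\end{corollary}

Part~(b) matches Corollary~\ref{CorWhole}. Part~(a), applied with $\omega$ divided by an absolute constant, matches Corollary~\ref{CorTradeoff} up to the constant in the exponent. Corollary~\ref{CorPrimal} is tight for the class of $1$-step Newton schemes as well. Indeed, to each test point $\yy_k$ of our method we can attach, as a main iterate, the minimizer of $U_{\yy_k}$, whose function value is at most $f(\yy_k)$.

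\section{Discussion}

The exponents $3$ and $7/2$ are both optimal for convex functions with Lipschitz Hessian, under two different requirements. The exponent $7/2$ governs the best point found, and the exponent $3$ governs the whole sequence of test points. In the second sense, the primal accelerated Newton method is within a factor of order $\ln^{3/2}k$ of every second-order method, and this factor can be gained.

Our lower bounds concern guarantees that hold along the entire run. They do not exclude a scheme with one linear solve per iteration that attains $O(1/k^{7/2})$ at its best point, or at a single iteration fixed in advance. They show that a scheme with this record rate cannot keep its residuals at $o(1/k^3)$ along the way. For randomized methods, we require the bound to hold for all $k$ simultaneously, and we do not treat bounds on the expected residual at each fixed $k$.

Several questions remain. Our method solves nonlinear subproblems, and we do not know whether the logarithmic gain is possible within the momentum form~\eqref{Primal}. It also relies on $L_2$ and $R$, and it is not clear which whole-sequence rates are possible without them. Finally, for derivatives of order $p>2$ we have proved only the lower bound, and we expect it to be tight.

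\end{document}
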